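# The limits of stability of linear programming problems in Lebesgue and Orlicz spaces

Claude

*Autonomous unpublished manuscript*

We determine how stable a linear programming problem with pointwise inequalities can be. For a stable problem with $n$ variables and $n$ constraints, measured in the norm of $\ell_p$ with $1<p<2$, the primal and dual condition numbers satisfy $\kappa_D^{\,p}\log(2\kappa_P)\geqslant C_p^{-1}\log n$. This trade-off is sharp up to constants depending on $p$. Consequently, for $1<p<\infty$, $p\neq2$, the least condition number of such a problem has the exact order $(\log n/\log\log n)^{\max(1/p,\,1-1/p)}$. We also show that an Orlicz space $L_M[0,1]$, with $M$ supermultiplicative and of growth exponents strictly between $1$ and $2$, carries a stable problem if and only if $M$ dominates its own multiplicative convolution square.

## Introduction

A linear programming problem is stable if it and its dual keep optimal solutions under all small changes of the data. Robinson [17] showed that in finite dimensions this happens exactly when both systems of constraints are regular. Nguyen Dinh Hoa [13] carried the criterion over to reflexive Banach spaces, using a global form of the condition of Zowe and Kurcyusz [20]. Renegar [15, 16] made it quantitative by introducing the condition numbers $\kappa_P$ and $\kappa_D$, the reciprocals of the relative distances to primal and dual infeasibility. These numbers have since been characterized for given data in general norms [10, 14] and estimated for random data [3].

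These results do not say how well the two regularity conditions can be met together. For pointwise inequalities there is a real difficulty. If $1<p<\infty$, the orthant of $\ell_p^n$ and its dual cone both become thin as $n$ grows, and in infinite dimensions neither has interior points. In this paper we look for the best stability attainable by any choice of the data.

Our main result (Theorem 3.4) concerns stable $n\times n$ problems in $\ell_p^n$. For $1<p<2$ each of them satisfies
$$\kappa_D^{\,p}\,\log(2\kappa_P)\geqslant C_p^{-1}\log n,$$
and we construct problems which attain this trade-off up to constants. It follows that, for $1<p<\infty$, $p\ne2$, the least value of $\max(\kappa_P,\kappa_D)$ is of order $(\log n/\log\log n)^{\max(1/p,\,1-1/p)}$. For $p=2$ it is bounded.

Thus $L_p$, $p\neq2$, misses stability only by a logarithm, and nearby spaces may behave differently. For a supermultiplicative Young function $M$ with growth exponents in $(1,2)$, we prove (Theorem 4.1) that $L_M[0,1]$ carries a stable problem if and only if
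$$\int_1^t M(t/u)\,M(u)\,\frac{du}{u}\leqslant C\,M(t)\qquad(t\geqslant1).$$
We know of no earlier form of the sharp trade-off or of this criterion.

The closest earlier ideas come from Banach space theory. Our lower bound may be viewed as a one-sided quantitative relative of Rosenthal's theorem on subspaces of $L_p$ [18], whose Orlicz counterpart was studied by Astashkin [1]. The weighted summation in its proof follows the pattern of Gehring's lemma [4]. The finite construction uses the embedding of Johnson and Schechtman [5] in the form due to Talagrand [19], Maurey's change of density [12], and the Ramanujan graphs of Marcus, Spielman and Srivastava [11]. The case $p=2$ follows directly from Kashin's theorem [7]. In Section 4 we use the classical representation of Orlicz norms by weighted independent copies [2, 9], with the truncation method of [6].

In Section 1 we turn the regularity conditions into two inequalities. Section 2 shows that these inequalities restrict the dimension. Section 3 contains the construction and the main theorem, and Section 4 treats Orlicz spaces.

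## 1. Regularity and the distance to infeasibility

Let $X$ and $Y$ be nonzero real reflexive Banach lattices. We write $z_+$ and $z_-$ for the positive and negative parts of $z$. For $A\in\mathscr L(X,Y)$, $b\in Y$ and $c\in X^*$, put $d=(A,b,c)$ and $\|d\|=\max(\|A\|,\|b\|,\|c\|)$. We consider the problems

$$(\mathscr P)\quad\begin{cases}\text{minimize } \langle c,x\rangle\\ Ax\leqslant b,\quad x\geqslant0,\end{cases}\qquad\qquad(\mathscr D)\quad\begin{cases}\text{maximize } -\langle y,b\rangle\\ -A^*y\leqslant c,\quad y\geqslant0.\end{cases}$$

Up to the sign of its value, $(\mathscr D)$ is the problem $(\mathscr P)$ with data $(-A^*,c,b)$. The regularity conditions are

$$(R_P)\quad AX_++Y_+-\mathbb R_+b=Y,\qquad\qquad (R_D)\quad -A^*Y^*_++X^*_+-\mathbb R_+c=X^*.$$

**DEFINITION.** The problem is *stable* if $(R_P)$ and $(R_D)$ hold.

By [13, Theorem 2.2], this is equivalent to the solvability of $(\mathscr P)$ and $(\mathscr D)$ for all data near $d$.

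Let $\rho_P$ and $\rho_D$ be the distances from $d$ to the data for which $(\mathscr P)$, respectively $(\mathscr D)$, is infeasible. The next proposition is essentially due to Renegar [16]. We include a proof.

**PROPOSITION 1.1.** *We have*
$$\rho_P=\inf\{\max(\|(A^*y)_-\|,\langle y,b\rangle):\ y\geqslant0,\ \|y\|=1\},\tag{1.1}$$
$$\rho_D=\inf\{\max(\|(Ax)_+\|,\langle c,x\rangle):\ x\geqslant0,\ \|x\|=1\}.\tag{1.2}$$
*The conditions $(R_P)$ and $(R_D)$ are equivalent to $\rho_P>0$ and $\rho_D>0$, respectively. For $\delta>0$, the inequality $\rho_P\geqslant\delta$ holds if and only if for every $g\in Y_+$ there are $x\geqslant0$ and $t\geqslant0$ with*
$$tb-Ax\geqslant g,\qquad \|x\|+t\leqslant\|g\|/\delta.\tag{1.3}$$

**Proof.** By symmetry it suffices to treat $(\mathscr P)$. Let $\sigma$ be the infimum in (1.1), and let
$$Q=\{tb-Ax-k:\ x\geqslant0,\ t\geqslant0,\ k\geqslant0,\ \|x\|+t\leqslant1\}.$$
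This convex set is closed, since $X$ is reflexive. Its support function equals $\max(\|(A^*y)_-\|,\langle y,b\rangle)$ for $y\geqslant0$, and $+\infty$ otherwise. Hence $\sigma\geqslant\delta$ if and only if $Q$ contains the ball of radius $\delta$. As $Q-Y_+=Q$, this is equivalent to the solvability of (1.3) for all $g\geqslant0$. Condition $(R_P)$ says that $Q$ is absorbing, which by Baire's theorem means $\sigma>0$.

If $\sigma>0$, then $-\varepsilon b\in Q$ for some $\varepsilon>0$, so $(\mathscr P)$ is feasible. Since $\sigma$ is $1$-Lipschitz in $d$, we get $\rho_P\geqslant\sigma$.

Conversely, let $\delta>\sigma$. Choose a unit vector $y\geqslant0$ at which the maximum in (1.1) is less than $\delta$, and a unit vector $h\in Y$ with $\langle y,h\rangle=1$. Put $A'x=Ax+\langle(A^*y)_-,x\rangle h$ and $b'=b-\delta h$. Then $A'^*y\geqslant0$ and $\langle y,b'\rangle<0$, so the new system is infeasible. Thus $\rho_P\leqslant\delta$. ∎

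For a stable problem we put
$$\kappa_P=\|d\|/\rho_P,\qquad\kappa_D=\|d\|/\rho_D.$$
Both numbers are at least $1$ and are unchanged by positive scaling of $d$. Their maximum is Renegar's condition number.

Give $Z=X\times Y$ a lattice norm lying between $\max(\|x\|,\|y\|)$ and $\|x\|+\|y\|$. For $e=(x,t)\in X\times\mathbb R$ define
$$\Lambda e=(x,\ tb-Ax)\in Z,\qquad\varphi(e)=(t,\langle c,x\rangle)\in\mathbb R^2.$$
We write $|\varphi(e)|$ for the Euclidean norm.

**PROPOSITION 1.2.** *Let the problem be stable and $\|d\|=1$.*

(a) *For every $f\in Z_+$ with $\|f\|\leqslant1$ there is $e$ such that $\Lambda e\geqslant f$, $\|\Lambda e\|\leqslant6\kappa_P$ and $|\varphi(e)|\leqslant6\kappa_P$.*

(b) *Every $e$ satisfies $\|\Lambda e\|\leqslant7\kappa_D\big(\|(\Lambda e)_-\|+|\varphi(e)|\big)$.*

**Proof.** (a) Write $f=(f',f'')$ and solve (1.3) for $g=(f''+Af')_+$ and $\delta=\rho_P$. Then $\|x\|+t\leqslant2\kappa_P$, and $e=(x+f',t)$ has the required properties.

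(b) Let $\eta=\|(\Lambda e)_-\|+|\varphi(e)|$. From $Ax_+\leqslant tb+(tb-Ax)_-+Ax_-$ we get $\|(Ax_+)_+\|\leqslant2\eta$. Also $\langle c,x_+\rangle\leqslant\eta$. By (1.2), $\|x_+\|\leqslant2\kappa_D\eta$. Hence $\|x\|\leqslant3\kappa_D\eta$ and $\|\Lambda e\|\leqslant2\|x\|+|t|\leqslant7\kappa_D\eta$. ∎

Primal regularity therefore supplies many positive elements in the range of $\Lambda$. Dual regularity forbids almost positive elements on which $\varphi$ is small. We now set these two facts against each other.

## 2. Regularity and the dimension of the problem

Let $M$ be a convex function on $[0,\infty)$ with $M(0)=0$ and $M(1)=1$. We assume that, for some $1<\alpha\leqslant\beta<2$,
$$\lambda^\alpha M(t)\leqslant M(\lambda t)\leqslant\lambda^\beta M(t)\qquad(\lambda\geqslant1,\ t\geqslant0).\tag{2.1}$$
Over a $\sigma$-finite measure, the Orlicz space $L_M$ is then a reflexive Banach lattice. Its norm is determined by $\int M(|f|/\|f\|)=1$ for $f\ne0$, and satisfies $\|f\|\leqslant1+\int M(|f|)$ (see [8]). The choice $M(t)=t^p$, $1<p<2$, gives $L_p$. Unless stated otherwise, $C$ denotes positive constants depending only on $M$, which may change from line to line.

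For numbers $a_1\geqslant\dots\geqslant a_N\geqslant0$ and $1\leqslant m\leqslant N$ put
$$H_m=\frac1m\sum_{i\leqslant m}a_i+\Big(\frac1m\sum_{i>m}a_i^2\Big)^{1/2}.\tag{2.2}$$
We need a Hardy inequality whose constant is uniform in the weight.

**PROPOSITION 2.1.** *For $0\leqslant\varepsilon\leqslant(2-\beta)/4$,*
$$\sum_{m\leqslant N}m^{-\varepsilon}M(H_m)\leqslant C\sum_{i\leqslant N}i^{-\varepsilon}M(a_i).$$

**Proof.** Let $W$ be the sum on the right, and put $a_i=0$ for $i>N$. Dyadic grouping gives
$$H_m\leqslant\sum_{k\geqslant1}2^{-k}a_{\lceil m2^{-k}\rceil}+\sum_{k\geqslant0}2^{k/2}a_{m2^k}.$$
Each $i$ equals $\lceil m2^{-k}\rceil$ for at most $2^k$ values of $m$, all of them at least $i$. Moreover, $i^{-\varepsilon}M(a_i)$ is nonincreasing. Therefore
$$\sum_m m^{-\varepsilon}M(a_{\lceil m2^{-k}\rceil})\leqslant2^kW,\qquad\sum_m m^{-\varepsilon}M(a_{m2^k})\leqslant2^{-k(1-\varepsilon)}W.$$
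Convexity with weights proportional to $(1+k)^{-2}$, together with (2.1), gives $M(\sum u_k)\leqslant C\sum(1+k)^2M(u_k)$ for $u_k\geqslant0$. Using (2.1) again, we bound the left-hand side by
$$CW\sum_{k\geqslant0}(1+k)^2\big(2^{-k(\alpha-1)}+2^{-k(1-\varepsilon-\beta/2)}\big)\leqslant CW.\qquad∎$$

Now let $X=L_M(\mu)$ and $Y=L_M(\nu)$, and let $Z$ be $L_M$ on the disjoint union of the two measure spaces. Consider a stable problem with $\|d\|=1$.

Given unit vectors $f_1,\dots,f_N\in Z_+$, choose $e_i$ by Proposition 1.2(a) and put $v_i=\Lambda e_i\geqslant f_i$. At each point $\omega$, arrange the values $v_i(\omega)$ as $a_1(\omega)\geqslant\dots\geqslant a_N(\omega)$, breaking ties by the index. Formula (2.2) then defines functions $H_m(\omega)$.

Fix $m\leqslant N$, and let $I(\omega)$ consist of the indices of the $m$ largest values. Let $\xi_1,\dots,\xi_N$ be independent random variables, equal to $1$ with probability $1/m$ and to $0$ otherwise. Put
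$$e=\sum_i\Big(\xi_i-\frac1m\Big)e_i,\qquad U(\omega)=\sum_{i\in I(\omega)}\xi_iv_i(\omega),\qquad R=\Lambda e-U.$$

**PROPOSITION 2.2.** *For every outcome of the $\xi_i$,*
$$\|U\|\leqslant8\kappa_D\big(\|R\|+|\varphi(e)|\big).\tag{2.3}$$
*Moreover,*
$$\mathbb E R(\omega)^2\leqslant H_m(\omega)^2,\qquad\mathbb E|\varphi(e)|^2\leqslant(6\kappa_P)^2N/m.\tag{2.4}$$

**Proof.** Since $U\geqslant0$, we have $(\Lambda e)_-\leqslant|R|$. Thus (2.3) follows from $\|U\|\leqslant\|\Lambda e\|+\|R\|$ and Proposition 1.2(b). Next,
$$R(\omega)=-\frac1m\sum_{i\in I(\omega)}v_i(\omega)+\sum_{i\notin I(\omega)}\Big(\xi_i-\frac1m\Big)v_i(\omega).$$
The variables $\xi_i-1/m$ are independent and centred, with variance at most $1/m$. This gives both bounds in (2.4). ∎

**THEOREM 2.3.** *Let $1<p<2$, $X=L_p(\mu)$ and $Y=L_p(\nu)$. For every stable problem and every positive integer $N\leqslant\dim X+\dim Y$,*
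$$\log N\leqslant C\,\kappa_D^{\,p}\log(2\kappa_P),$$
*where $C$ depends only on $p$.*

**Proof.** Normalize $\|d\|=1$ and take the $f_i$ with disjoint supports. Put $q_i=\int a_i^p$ and $\Gamma=(6\kappa_P)^p$. Then
$$q_1\geqslant N,\qquad\sum_iq_i=\sum_i\|v_i\|^p\leqslant\Gamma N.$$
Pointwise, $U^p\geqslant\sum_{i\in I(\omega)}\xi_iv_i^p$. Raising (2.3) to the power $p$, taking expectations and using (2.4), we obtain
$$\frac1m\sum_{i\leqslant m}q_i\leqslant C\kappa_D^{\,p}\Big(\int H_m^p+\Gamma\,(N/m)^{p/2}\Big).\tag{2.5}$$

Let $0<\varepsilon\leqslant(2-p)/4$ and $W=\sum_i i^{-\varepsilon}q_i$. Multiply (2.5) by $m^{-\varepsilon}$ and sum over $m\leqslant N$. On the left use
$$\sum_{m=i}^Nm^{-1-\varepsilon}\geqslant\frac{i^{-\varepsilon}-N^{-\varepsilon}}{\varepsilon},$$
and on the right use Proposition 2.1 at each $\omega$. This gives
$$\frac{W-\Gamma N^{1-\varepsilon}}{\varepsilon}\leqslant C_1\kappa_D^{\,p}\big(W+\Gamma N^{1-\varepsilon}\big),$$
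where $C_1$ depends only on $p$.

We may assume $C_1\geqslant2/(2-p)$. Then $\varepsilon=1/(2C_1\kappa_D^{\,p})$ is admissible, and it gives $W\leqslant3\Gamma N^{1-\varepsilon}$. Since $W\geqslant q_1\geqslant N$, we conclude that $N^\varepsilon\leqslant3\Gamma$. Taking logarithms finishes the proof. ∎

## 3. Regularity and the best conditioned finite problems

In this section $\|x\|_u=(n^{-1}\sum_j|x_j|^u)^{1/u}$ for $x\in\mathbb R^n$. This normalized space is order isometric to $\ell_u^n$, so the normalization does not affect the attainable condition numbers. We write $\mathbf 1$ for the vector of ones, and $\Pi x$ for the constant vector equal to the mean of $x$.

We use three known results.

**(T)** (Talagrand [19].) An $n$-dimensional subspace $F$ of $L_1$ embeds with distortion at most $2$ into $\ell_1^N$ whenever $N\geqslant C_0K(F)^2n$. Here $C_0$ is universal and $K(F)$ is the $K$-convexity constant. For $1<r\leqslant2$, the space $\ell_r^n$ embeds isometrically into $L_1$, and $K(\ell_r^n)$ is bounded uniformly in $n$ and $r$ when $r$ stays away from $1$.

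**(M)** (Maurey [12].) Let $1<u<\infty$, and let $J$ be a linear map from a Banach space into $\mathbb R^N$. Suppose that all finite families $(x_i)$ satisfy
$$\sum_j\Big(\sum_i|(Jx_i)_j|^u\Big)^{1/u}\leqslant\Gamma\Big(\sum_i\|x_i\|^u\Big)^{1/u}.$$
Then there is a probability vector $\lambda$ such that $\sum_j|(Jx)_j|^u/\lambda_j^{u-1}\leqslant\Gamma^u\|x\|^u$ for all $x$, with $0/0=0$.

**(G)** (Marcus, Spielman and Srivastava [11, Theorem 1.1].) For all integers $n\geqslant1$ and $\Delta\geqslant3$, there is a sum $G$ of $\Delta$ permutation matrices of order $n$ with $\|G-\Delta\Pi\|_{2\to2}\leqslant2\sqrt\Delta$.

Fix $1<p<2$. Constants now depend only on $p$. For an integer $w\geqslant w_0$ define
$$\frac1r=\frac1p+\frac1w,\qquad\frac1s=\frac1p-\frac1w,\qquad\Delta=16^w.$$
We choose the integer $w_0=w_0(p)$ so large that, for all $w\geqslant w_0$,
$$\frac{1+p}2\leqslant r<p<s<2,\qquad2\Delta^{-(p-1)^2/p}\leqslant\frac14.\tag{3.1}$$
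Dual regularity will come from the exponent $r$, and primal regularity from the exponent $s$.

**PROPOSITION 3.1.** *There is an integer $k=k(p)$ such that, for all $n$ and all $w\geqslant w_0$, there are $n\times n$ matrices $B_1,\dots,B_k$ satisfying, for every $x\in\mathbb R^n$,*
$$\sum_{i=1}^k\|B_ix\|_u\leqslant\tfrac14\|x\|_u\quad(u=p,s),\qquad\sum_{i=1}^k\|(B_ix)_+\|_1\geqslant C^{-1}w^{-1/p}\|x\|_r.$$

**Proof.** By (T), there are an integer $k_0=k_0(p)$ and a linear map $J:\mathbb R^n\to\mathbb R^N$, $N=k_0n$, with
$$\|x\|_r\leqslant\sum_j|(Jx)_j|\leqslant2\|x\|_r.$$

Let $u\in\{p,s\}$, and let $\theta,\theta_1,\theta_2,\dots$ be independent with characteristic function $\exp(-|t|^u)$. Then $\mathbb E|\theta|\geqslant1-\exp(-1)$. The truncation inequality for characteristic functions gives $\mathbb P(|\theta|>t)\leqslant4t^{-u}$. Since $u-r\geqslant1/w$, we get $\mathbb E|\theta|^r\leqslant1+4r/(u-r)\leqslant9w$.

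The sum $\sum t_i\theta_i$ has the law of $(\sum|t_i|^u)^{1/u}\theta$. Hence
$$\begin{aligned}\mathbb E|\theta|\sum_j\Big(\sum_i|(Jx_i)_j|^u\Big)^{1/u}&=\mathbb E\sum_j\Big|\Big(J\sum_i\theta_ix_i\Big)_j\Big|\leqslant2\Big(\mathbb E\Big\|\sum_i\theta_ix_i\Big\|_r^r\Big)^{1/r}\\&\leqslant2(9w)^{1/r}\Big\|\Big(\sum_i|x_i|^u\Big)^{1/u}\Big\|_r\leqslant Cw^{1/p}\Big(\sum_i\|x_i\|_u^u\Big)^{1/u}.\end{aligned}$$
In the last step we used $r\leqslant u$ and $w^{1/w}\leqslant2$. Thus (M) applies with $\Gamma=Cw^{1/p}$ and gives probability vectors $\lambda^{(p)}$ and $\lambda^{(s)}$.

Choose positive integers $m_j\geqslant N(\lambda_j^{(p)}+\lambda_j^{(s)})$ with sum $3N$. Let $Bx\in\mathbb R^{3N}$ contain the value $3N(Jx)_j/m_j$ in $m_j$ coordinates, for each $j$. Since $m_j/(3N)\geqslant\lambda_j^{(u)}/3$, we have
$$\|Bx\|_u\leqslant Cw^{1/p}\|x\|_u\quad(u=p,s),\qquad\|Bx\|_1=\sum_j|(Jx)_j|\geqslant\|x\|_r.$$
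Cut $B$ into $3k_0$ square blocks and take each block with both signs. Multiplying these $k=6k_0$ matrices by a sufficiently small constant times $w^{-1/p}$ proves the assertion. ∎

The norm $\|x\|_r$ can be much smaller than $\|x\|_p$. The next matrix detects the nonnegative vectors for which this happens.

**PROPOSITION 3.2.** *With $G$ as in* (G), *put $B_0=2\Delta^{-1/p}(G-\Delta\Pi)$. Then $\|B_0\|_{p\to p}\leqslant4$ and $\|B_0\|_{s\to s}\leqslant1/4$. If $x\geqslant0$, $\|x\|_p=1$ and $\|(B_0x)_+\|_p\leqslant5/4$, then $\|x\|_r\geqslant C^{-1}$.*

**Proof.** We have $\|G-\Delta\Pi\|_{1\to1}\leqslant2\Delta$. By (G) and the Riesz–Thorin theorem, $\|B_0\|_{u\to u}\leqslant4\Delta^{1/u-1/p}$ for $1\leqslant u\leqslant2$. This gives the two norm bounds.

Write $x=x'+x''$, where $x'$ keeps the coordinates not exceeding $\Delta$. Then $\|x''\|_1\leqslant\Delta^{1-p}$, and so
$$0\leqslant2\Delta^{-1/p}Gx''\leqslant(B_0x)_++|B_0x'|+2\Delta^{-(p-1)^2/p}\,\mathbf 1.$$
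The vector $Gx''$ is a sum of $\Delta$ permutations of $x''\geqslant0$. Therefore $\|Gx''\|_p^p\geqslant\Delta\|x''\|_p^p$. Taking norms and using (3.1), we get
$$2(1-\|x'\|_p)\leqslant2\|x''\|_p\leqslant\tfrac54+4\|x'\|_p+\tfrac14.$$
Thus $\|x'\|_p\geqslant1/12$. Finally, $\|x'\|_p^p\leqslant\Delta^{p-r}\|x\|_r^r$ and $\Delta^{p-r}=16^{pr}\leqslant16^4$. ∎

**PROPOSITION 3.3.** *For all $n$ and all $w\geqslant w_0$ there are $A$ and $b$, with $X=Y=\ell_p^n$, such that $\|A\|,\|b\|\leqslant C$ and, for every $c$,*
$$\rho_P\geqslant C^{-1}n^{-1/w},\qquad\rho_D\geqslant C^{-1}w^{-1/p}.$$

**Proof.** We first construct a system with $n$ variables and $ln$ constraints, where $l=k+2$. Put $B_{k+1}=2\Pi$, and let $Ax\leqslant b$ stand for
$$B_ix-x\leqslant\mathbf 1\qquad(i=0,1,\dots,k+1).$$
Its data have norms at most $C$.

Let $g=(g_0,\dots,g_{k+1})\geqslant0$ with $\|g\|_p=1$, and put $f=\sum g_i$. Then $\|f\|_p\leqslant l$. By Propositions 3.1 and 3.2, the map
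$$x\mapsto f+\sum_{i=0}^k|B_ix|$$
is a contraction with constant $1/2$ in the norm $\|\cdot\|_s$. Its fixed point $x\geqslant0$ satisfies
$$\|x\|_p\leqslant\|x\|_s\leqslant2\|f\|_s\leqslant2l\,n^{1/w}.$$
With $t=2\|x\|_1$, we have $t\mathbf 1+x-B_ix\geqslant f\geqslant g_i$ for all $i\leqslant k+1$. By (1.3), $\rho_P\geqslant n^{-1/w}/(6l)$.

Next let $x\geqslant0$, $\|x\|_p=1$, and put $\delta=\max_i\|(B_ix-x)_+\|_p$. Taking the mean of the last block gives $\|x\|_1\leqslant\delta$. Hence $\|(B_ix)_+\|_1\leqslant2\delta$ for all $i$, and Proposition 3.1 gives
$$\|x\|_r\leqslant Cw^{1/p}\delta.$$
If $\delta\leqslant1/4$, then $\|(B_0x)_+\|_p\leqslant5/4$, so $\|x\|_r\geqslant C^{-1}$ by Proposition 3.2. Thus $\delta\geqslant C^{-1}w^{-1/p}$, which is also true if $\delta>1/4$. We have shown that
$$\|(Ax)_+\|\geqslant C^{-1}w^{-1/p}\|x\|\qquad(x\geqslant0).\tag{3.2}$$
By (1.2), this gives the bound on $\rho_D$ for every $c$.

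It remains to make the system square. For $n<l$, the system $x\leqslant\mathbf 1$ suffices. For $n\geqslant l$, start from the system with $\lfloor n/l\rfloor$ variables, written in unnormalized $\ell_p$ norms. Repeat each row and each column between $1$ and $2l$ times, so as to obtain $n$ of each.

The new data are $S_1AS_2^*$ and $S_1b$, where $S_1$ and $S_2$ repeat coordinates. These operators commute with taking positive parts. In every unnormalized $\ell_u$ norm they satisfy $\|z\|\leqslant\|S_iz\|\leqslant2l\|z\|$, and $\|S_i^*z\|\geqslant\|z\|$ for $z\geqslant0$. So the norms of the data remain bounded, (3.2) persists, and the infimum (1.1) does not decrease. ∎

We can now state the main result.

**THEOREM 3.4.** *Let $1<p<2$. There is a constant $C=C(p)$ such that the following holds for all $n\geqslant2$ and $X=Y=\ell_p^n$.*

(a) *Every stable problem satisfies*
$$\kappa_D^{\,p}\log(2\kappa_P)\geqslant C^{-1}\log n.$$

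(b) *Let $K_P,K_D\geqslant C$ and $K_D^{\,p}\log K_P\geqslant C\log n$. Then there are $A$ and $b$ such that, for every $c$ with $\|c\|\leqslant\max(\|A\|,\|b\|)$, the problem is stable with $\kappa_P\leqslant K_P$ and $\kappa_D\leqslant K_D$.*

*For $2<p<\infty$ the same trade-off holds with the exponent $p/(p-1)$ and with the roles of the two problems interchanged.*

**Proof.** Part (a) is contained in Theorem 2.3. For (b), apply Proposition 3.3 with $w=w_0+\lceil2\log n/\log K_P\rceil$. For some $C_2=C_2(p)$ it gives
$$\kappa_P\leqslant C_2n^{1/w}\leqslant C_2K_P^{1/2},\qquad\kappa_D^{\,p}\leqslant C_2w\leqslant C_2\big(w_0+1+2K_D^{\,p}/C\big).$$
The required bounds follow if $C$ is large enough. For $p>2$, pass to the data $(-A^*,c,b)$. ∎

**THEOREM 3.5.** *Let $\kappa(p,n)$ be the infimum of $\max(\kappa_P,\kappa_D)$ over all stable problems with $X=Y=\ell_p^n$. If $1<p<\infty$, $p\neq2$, and $n\geqslant16$, then*
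$$\kappa(p,n)\asymp\Big(\frac{\log n}{\log\log n}\Big)^{\max(1/p,\,1-1/p)},$$
*with constants depending only on $p$. Moreover, $\sup_n\kappa(2,n)<\infty$.*

**Proof.** For $p\ne2$ we may assume $p<2$, by duality. Let $\kappa=\max(\kappa_P,\kappa_D)$. Either $\kappa\geqslant\log n$, or $\log(2\kappa)\leqslant2\log\log n$ and Theorem 3.4(a) applies. In both cases the lower bound follows.

For the upper bound, take $w=w_0+\lceil2\log n/\log\log n\rceil$ in Proposition 3.3. Since $p<2$, we have $n^{1/w}\leqslant(\log n)^{1/2}\leqslant Cw^{1/p}$.

For $p=2$, Kashin's theorem [7] provides orthogonal matrices $V$ with $\|x\|_2\leqslant C(\|x\|_1+\|Vx\|_1)$ for all $x\in\mathbb R^n$, where $C$ is universal. Using the normalized inner product, put $A=V$, $b=\mathbf 1+V\mathbf 1$ and $c=\mathbf 1-V^*\mathbf 1$. Then $\|d\|\leqslant2$, and for $x,y\geqslant0$,
$$\|x\|_1+\|Vx\|_1=2\|(Ax)_+\|_1+\langle c,x\rangle,\qquad\|y\|_1+\|V^*y\|_1=2\|(A^*y)_-\|_1+\langle y,b\rangle.$$
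By (1.1) and (1.2), $\rho_P,\rho_D\geqslant1/(3C)$. ∎

**REMARK.** For $1<p<\infty$, $p\ne2$, no sequence of stable discrete problems of growing size has bounded condition numbers in discrete $L_p$ norms. Theorem 2.3 allows arbitrary measures, so no choice of quadrature weights changes this.

## 4. Regularity and stability in Orlicz spaces

Let $M$ be as in Section 2, and put
$$M_0(u)=\inf_{t\geqslant1}\frac{M(tu)}{M(t)}.$$
Then $M_0\leqslant M$, $M_0(1)=1$, and $M_0$ satisfies (2.1). We call $M$ *supermultiplicative* if $M(tu)\geqslant\gamma M(t)M(u)$ for some $\gamma>0$ and all $t,u\geqslant1$. In that case $M_0\geqslant\gamma M$ on $[1,\infty)$.

For $F=M$ or $F=M_0$, consider the condition
$$(C_F)\qquad\sup_{t\geqslant1}\ \frac1{M(t)}\int_1^tF(t/u)\,M(u)\,\frac{du}u<\infty.$$
Put $\tau_m=M^{-1}(m)$. By (2.1), $\alpha M(u)\leqslant uM'(u)\leqslant\beta M(u)$ almost everywhere. Take $M(u)$ as the variable of integration and compare the integral of the resulting monotone function with a sum. Since $F(t)\leqslant M(t)$, we find that $(C_F)$ is equivalent to
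$$\sum_{m\leqslant M(t)}F(t/\tau_m)\leqslant CM(t)\qquad(t\geqslant1).\tag{4.1}$$
By monotonicity, it is enough to check (4.1) at the points $t=\tau_N$.

**THEOREM 4.1.** *Let $M$ satisfy* (2.1), *and let $X=Y=L_M[0,1]$ with the pointwise order.*

(a) *If a stable problem exists, then $(C_{M_0})$ holds.*

(b) *If $(C_M)$ holds, there are $A$ and $b$ such that the problem is stable for every $c\in X^*$.*

*In particular, if $M$ is supermultiplicative, a stable problem exists if and only if $(C_M)$ holds.*

**Proof.** (a) Normalize $\|d\|=1$. In this part, constants may also depend on $\kappa_P$ and $\kappa_D$. The space $Z$ is $L_M$ on two copies of $[0,1]$. Divide the first copy into $N$ equal intervals, and let $f_i$ be $\tau_N$ times the indicator of the $i$-th interval. These are unit vectors, so Proposition 2.2 applies. We estimate both sides of (2.3).

For $\omega$ in the first copy, let $j(\omega)$ be the index of the largest value $v_j(\omega)$. This value is at least $\tau_N$. Since $\int M(v_j)\leqslant C$, each set $\{j(\omega)=j\}$ has measure at most $C/N$. Hence the random set $E=\{\omega:\xi_{j(\omega)}=1\}$ satisfies
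$$\mathbb E|E|=\frac1m,\qquad\mathbb E|E|^2\leqslant\frac1{m^2}+\frac C{mN}\leqslant\frac C{m^2}.$$
By the Paley–Zygmund inequality, $|E|\geqslant1/(2m)$ with probability at least $C^{-1}$. We have $U\geqslant\tau_N$ on $E$, and $\tau_{2m}\leqslant2\tau_m$. Therefore
$$\mathbb E\|U\|\geqslant C^{-1}\tau_N/\tau_m.$$

Put $\lambda=\|H_m\|$. Where $H_m=0$ we have $R=0$, and elsewhere (2.1) gives
$$M(|R|/\lambda)\leqslant(1+R^2/H_m^2)\,M(H_m/\lambda).$$
By (2.4), $\mathbb E\int M(|R|/\lambda)\leqslant2$, so $\mathbb E\|R\|\leqslant3\|H_m\|$. Taking expectations in (2.3), we obtain
$$\tau_N/\tau_m\leqslant C\big(\|H_m\|+\sqrt{N/m}\,\big).\tag{4.2}$$

We claim that every nonzero $h\in Z_+$ satisfies
$$M_0(\|h\|)\leqslant9\int M(h).\tag{4.3}$$
Indeed, let $\eta=\|h\|/3$. Then $\int M(h/\eta)\geqslant3$, and the set $\{h<\eta\}$ contributes at most $2$. On its complement, $M(h)\geqslant M_0(\eta)M(h/\eta)$. Thus $\int M(h)\geqslant M_0(\eta)\geqslant M_0(\|h\|)/9$.

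Combining (4.2), (4.3) and Proposition 2.1 with $\varepsilon=0$, we get
$$\sum_{m\leqslant N}M_0(\tau_N/\tau_m)\leqslant C\sum_{m\leqslant N}\Big(\int M(H_m)+(N/m)^{\beta/2}\Big)\leqslant C\sum_{i\leqslant N}\int M(v_i)+CN\leqslant CN.$$
This is (4.1) for $F=M_0$ and $t=\tau_N$.

(b) Let $\omega_1,\omega_2,\dots$ be independent, uniformly distributed random variables defined on $[0,1]$. Put
$$Tf=\sum_{j\geqslant1}\frac1{\tau_j}\Big(f(\omega_j)-\int f\Big).$$
We show that, for $f\geqslant0$ with $\|f\|=1$, the series converges in $L_1$ and
$$\|Tf\|\leqslant C,\qquad\|(Tf)_-\|_{L_2}\leqslant C,\qquad2\|Tf\|_{L_1}+\|f\|_{L_1}\geqslant\tfrac14.\tag{4.4}$$

For $t\geqslant0$ we have
$$\#\{j:\tau_j<t\}\leqslant M(t),\qquad\sum_{\tau_j<t}M(t/\tau_j)\leqslant CM(t),\qquad\sum_{\tau_j\geqslant t}(t/\tau_j)^2\leqslant CM(t).$$
The second bound is (4.1). The third follows from $\beta<2$ and the inequality $t/\tau_j\leqslant(M(t)/j)^{1/\beta}$, valid for $j\geqslant M(t)$.

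Write $\zeta_j=f(\omega_j)/\tau_j=\zeta_j'+\zeta_j''$, where $\zeta_j'$ keeps the values not exceeding $1$. Substituting $t=f$ and integrating, we get
$$\sum_j\mathbb P(\zeta_j''>0)\leqslant1,\qquad\sum_j\mathbb E\zeta_j''\leqslant\sum_j\mathbb EM(\zeta_j'')\leqslant C,\qquad\sum_j\mathbb E(\zeta_j')^2\leqslant C.$$
Thus $S'=\sum(\zeta_j'-\mathbb E\zeta_j')$ converges in $L_2$, with $\|S'\|_{L_2}\leqslant C$, and $S''=\sum\zeta_j''$ converges in $L_1$. We have $Tf=S'+S''-\mathbb ES''$. Hence $(Tf)_-\leqslant|S'|+\mathbb ES''$, which gives the second bound in (4.4).

Let $n_j$ be the number of indices $i\neq j$ with $\zeta_i''>0$. It is independent of $\zeta_j''$, and $\mathbb E(1+n_j)^2\leqslant5$. By (2.1),
$$M(S'')\leqslant\sum_j(1+n_j)^2M(\zeta_j'').$$
So $\mathbb EM(S'')\leqslant C$. As $M(t)\leqslant1+t^2$, also $\mathbb EM(|S'|)\leqslant C$. The first bound in (4.4) follows.

For the third bound, note that $\sum_j\mathbb P(\zeta_j>1/2)\geqslant\int M(2f)-1\geqslant1$. By independence, $\sup_j\zeta_j>1/2$ with probability greater than $1/2$. Thus $\mathbb E\sup_j\zeta_j\geqslant1/4$. On the other hand, $\mathbb E\zeta_j\leqslant\|f\|_{L_1}$, and symmetrization by random signs gives $\mathbb E\sup_j|\zeta_j-\mathbb E\zeta_j|\leqslant2\|Tf\|_{L_1}$. This proves (4.4). In particular, $T$ is a bounded linear operator on $L_M$, and $\int Tf=0$.

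Now define
$$Ax=\Big(2\int x\Big)\mathbf 1-x-Tx,\qquad b=\mathbf 1.$$
Let $x\geqslant0$ and $\|x\|=1$. Since $\int Ax=\int x$, we have $\|x\|_{L_1}\leqslant\|(Ax)_+\|_{L_1}$. Also $(Tx)_-\leqslant(Ax)_++x$ and $\|Tx\|_{L_1}=2\|(Tx)_-\|_{L_1}$. The third bound in (4.4) now gives
$$\tfrac14\leqslant9\|(Ax)_+\|_{L_1}\leqslant9\|(Ax)_+\|.$$
By (1.2), $\rho_D\geqslant1/36$ for every $c$.

Finally, let $y\in Y_+^*$ be a unit vector, and choose a unit vector $g\geqslant0$ with $\langle y,g\rangle=1$. For $\lambda\geqslant1$ put $h=((Tg)_--\lambda)_+$. By (2.1),
$$\int M(2h)\leqslant4\lambda^{\beta-2}\|(Tg)_-\|_{L_2}^2.$$
By (4.4), some $\lambda$ independent of $g$ makes $\|h\|\leqslant1/2$. Since $\int g\leqslant1$, we have $g\leqslant-Ag+(2+\lambda)\mathbf 1+h$. Applying $y$, we obtain
$$\tfrac12\leqslant\|(A^*y)_-\|+(2+\lambda)\langle y,b\rangle.$$
By (1.1), $\rho_P>0$. ∎

**REMARK.** We do not determine the exact condition for general $M$ which are not supermultiplicative. Nor do we treat functions whose growth exponents reach or straddle $2$.

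We end with a special case, the Zygmund spaces $L^p(\log L)^a$ on $[0,1]$. Their Young functions are equivalent to $t^p\log^at$ at infinity. Let $1<p<2$. For large $K$, the function
$$M(t)=t^p\log^a(K+t)/\log^a(K+1)$$
is convex and satisfies (2.1).

If $a<0$, then $M$ is supermultiplicative, and $(C_M)$ becomes
$$\int_0^L(1+v)^a(1+L-v)^a\,dv\leqslant C(1+L)^a\qquad(L\geqslant0).$$
This holds exactly when $a<-1$. If $a\geqslant0$, then $M_0(u)\geqslant u^p$ for $u\geqslant1$. Condition $(C_{M_0})$ would then imply $\int_0^L(1+v)^a\,dv\leqslant C(1+L)^a$, which is false.

For $p>2$ we pass to the dual problem, which lives in $L^{p/(p-1)}(\log L)^{-a/(p-1)}$. We conclude that, *for $1<p<\infty$, $p\neq2$, a stable problem with pointwise inequalities in $X=Y=L^p(\log L)^a$ exists if and only if*
$$p<2\ \text{ and }\ a<-1,\qquad\text{or}\qquad p>2\ \text{ and }\ a>p-1.$$

## References

[1] Astashkin S. V. The structure of subspaces in Orlicz spaces lying between $L^1$ and $L^2$. *Math. Z.* **303** (2023).

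[2] Bretagnolle J., Dacunha-Castelle D. Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. École Norm. Sup.* **2** (1969).

[3] Dunagan J., Spielman D. A., Teng S.-H. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011.

[4] Gehring F. W. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* **130** (1973).

[5] Johnson W. B., Schechtman G. Embedding $\ell_p^m$ into $\ell_1^n$. *Acta Math.* **149** (1982).

[6] Johnson W. B., Schechtman G. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* **17** (1989).

[7] Kashin B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41** (1977) (in Russian).

[8] Krasnosel'skii M. A., Rutickii Ya. B. *Convex Functions and Orlicz Spaces.* Noordhoff, Groningen 1961.

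[9] Kwapień S., Schütt C. Some combinatorial and probabilistic inequalities and their application to Banach space theory. *Studia Math.* **82** (1985).

[10] Lewis A. S. Ill-conditioned convex processes and conic linear systems. *Math. Oper. Res.* **24** (1999).

[11] Marcus A. W., Spielman D. A., Srivastava N. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* **47** (2018); arXiv:1505.08010.

[12] Maurey B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11** (1974).

[13] Nguyen Dinh Hoa. Stability of linear programming problems in Banach spaces. *Control and Cybernetics* **16** (1987) 3–4.

[14] Peña J., Roshchina V. On the Grassmann condition number. arXiv:1604.04637.

[15] Renegar J. Some perturbation theory for linear programming. *Math. Programming* **65** (1994).

[16] Renegar J. Linear programming, complexity theory and elementary functional analysis. *Math. Programming* **70** (1995).

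[17] Robinson S. M. A characterization of stability in linear programming. *Oper. Research* **25** (1977).

[18] Rosenthal H. P. On subspaces of $L^p$. *Ann. of Math.* **97** (1973).

[19] Talagrand M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* **108** (1990).

[20] Zowe J., Kurcyusz S. Regularity and stability for the mathematical programming problem in Banach spaces. *Appl. Math. Optim.* **5** (1979).
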